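# The Cost of Ordering Things Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns pairwise preferences must eventually turn them into a ranking. The ranking of $n$ items that agrees best with a preference function can be found in about $2^n$ steps, by a dynamic program from the 1960s. We show that the base 2 cannot be lowered unless the Set Cover Conjecture is false. This holds already for the unweighted feedback arc set problem. The same conjecture implies that no base below 2 works for every fixed number of equally weighted rankings, so the result extends to Kemeny aggregation. For weighted preferences we give a second reduction, which does not involve the conjecture: any improvement of the base would carry over to the asymmetric traveling salesman problem with arbitrary costs. Both reductions are deterministic. They combine a sparsification theorem with devices that use the order of a few items to record a large number of choices.

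## 1. Introduction

It is often easier to learn which of two items should come first than to learn a whole ranking. The price is that the learned preferences may contain cycles. A metasearch system, for example, may prefer page $a$ to $b$, $b$ to $c$, and $c$ to $a$, and it must still display a list. The natural list to display is the one that contradicts the preferences least.

Cohen, Schapire and Singer (1999) made this step the second stage of their method for learning to order. They proved it NP-complete, and used a greedy approximation except on very small sets of items. NP-completeness, however, says little about how large a set can be ordered exactly. The best known general method is dynamic programming over subsets, which takes $2^n$ steps up to a polynomial factor (Lawler, 1964). For several neighboring problems the corresponding $2^n$ bound has been beaten. For this one, to our knowledge, there has been neither a better base nor a tight lower bound under a standard hypothesis.

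In this paper we give such a lower bound. We show that if $n$ items can be ordered optimally in time $O(c^n)$, then set cover on $n$ points, with sets of any bounded size, can be solved in time $O(c_1^n)$ for every $c_1>c$. The Set Cover Conjecture therefore implies that dynamic programming has the best possible base. The preferences we construct are of the simplest kind: for each pair, one item is preferred or there is no opinion. If preferences may carry weights, the same transfer holds for the traveling salesman problem. Thus a faster ordering algorithm would also improve on the algorithm of Bellman (1962) and Held and Karp (1962).

A reduction that preserves the base has very little room. It can spend one item on each point of the covering problem, and only $\varepsilon n$ items on everything else. We meet this budget in two steps. First, we discard all but a linear number of the sets, at the cost of a small amount of guessing. Even then there are far too many sets to give each its own item. So, second, we name sets by the *prefixes* of an ordering of a few auxiliary items. In this way two auxiliary items suffice for each set that is actually used.

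Sec. 3 contains the first step and Sec. 4 the second. Sec. 5 treats the traveling salesman problem. Earlier work, including the sources of our techniques, is discussed in Sec. 6.

## 2. Preliminaries

We use the model of Cohen et al. (1999). Let $X$ be a finite set of items. A *preference function* is a map $\mathrm{PREF}:X\times X\to[0,1]$, and a total order $\rho$ of $X$ is scored by
$$\mathrm{AGREE}(\rho,\mathrm{PREF})=\sum_{u\text{ before }v\text{ in }\rho}\mathrm{PREF}(u,v).$$
An *expert* is a function $f$ that gives each item a real score or the symbol $\perp$, meaning unranked. Its preference $R_f(u,v)$ is $1$ if $f(u)>f(v)$, $0$ if $f(u)<f(v)$, and $\frac12$ otherwise. The learned preference functions are convex combinations of the $R_f$.

The maximum of AGREE can be computed in $2^{|X|}\mathrm{poly}(|X|)$ operations. Indeed, the best score of an order of $S\subseteq X$ satisfies $\mathrm{best}(\emptyset)=0$ and
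$$\mathrm{best}(S)=\max_{v\in S}\Big(\mathrm{best}(S\setminus\{v\})+\sum_{u\in S\setminus\{v\}}\mathrm{PREF}(u,v)\Big).$$

It will be convenient to work with directed graphs. An arc $u\to v$ is *backward* in an order if $v$ precedes $u$, and *forward* otherwise. We write $\mathrm{fas}(G)$ for the least total weight of backward arcs over all orders of the vertices of $G$. Computing it is the *feedback arc set problem*. A graph is *oriented* if it has no loops and at most one arc joins any two vertices.

Every such graph problem is an ordering problem for a combination of experts. Let $G$ have $n$ vertices and total weight $w_0$. For each arc $u\to v$ take an expert of weight $w(u,v)/w_0$ that gives $u$ the score 1, gives $v$ the score 0, and leaves everything else unranked. An order with backward weight $x$ then has agreement $\frac12\binom n2+\frac12-x/w_0$. Hence our results apply to the problem shown NP-complete in Theorem 3 of Cohen et al., with scores in $\{0,1,\perp\}$.

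We will reduce from two problems. The first is $\Delta$-SET-COVER.

> Input: A set $U$ of $n$ points; a family $\mathcal S$ of subsets of $U$, each of size at most $\Delta$; an integer $k$.
> Question: Can $U$ be covered by at most $k$ members of $\mathcal S$?

The *Set Cover Conjecture* of Cygan et al. (2016) states that for every $\beta<1$ there is a $\Delta$ for which this problem cannot be solved in time $O(2^{\beta n})$. The second problem is TSP.

> Input: A directed graph on $n$ vertices, without loops or parallel arcs; nonnegative integer arc costs $c(e)$, in binary; an integer $k$.
> Question: Is there a tour, that is, a directed Hamiltonian cycle, of cost at most $k$?

Throughout, $n$ is assumed large in terms of all constants, since smaller inputs can be solved directly. To *guess* an object means to try all of its possible values. We write $h$ for the binary entropy function. For $q\ge2$, a set of size $n$ has at most $2^{h(1/q)n}$ subsets of size at most $n/q$. Note that $1/q\le h(1/q)$, and that $h(1/q)\to0$ as $q\to\infty$.

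## 3. Discarding Most of the Input

In both problems a solution is assembled from small pieces, which are sets in one case and arcs in the other. This section shows how to reduce to inputs in which each point lies in a bounded number of pieces.

Let $U$ be a set of $n$ points and let $E$ be a collection of polynomially many *pieces*. Each piece *touches* at least one and at most $d$ points. The *frequency* of a point in $C\subseteq E$ is the number of pieces of $C$ that touch it.

We do not know the solution $M\subseteq E$. Suppose, however, that we have a short list $\mathcal M$ that includes every small subset of $M$. After seeing a few pieces of $M$, we can predict the rest by a vote among the members of $\mathcal M$ that are consistent with what we have seen. A piece that receives few votes eliminates most of the voters when it is revealed, so there can be only a few such surprises. Figure 1 gives the resulting procedure.

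---

**Algorithm Sparsify**
**Inputs:** a family $\mathcal M$ of subsets of $E$; numbers $K$ and $D$
**let** $\nu(F)$ be the number of members of $\mathcal M$ that contain $F$
**for** each $F\in\mathcal M$ **do**

1. Let $C(F)=\{e\in E:\nu(F\cup\{e\})\ge\nu(F)/K\}$.
2. Call a point *heavy* if its frequency in $C(F)$ exceeds $D$.
3. Let $C_0(F)$ consist of the pieces of $C(F)$ that touch no heavy point.
4. For each $F'\in\mathcal M$, output $C_0(F)\cup F'$ if all frequencies in it are at most $D$.

Figure 1: The sparsification algorithm.

---

**Theorem 1** *Fix $d\ge1$ and $0<\theta\le1$, and let $K=2^{1/\theta}$, $D=\lceil2dK\rceil$ and $s=\lceil\theta n\rceil$. Let $\mathcal M$ be a family of at most $2^n$ subsets of $E$, each of size at most $s$. In time $|\mathcal M|^2\mathrm{poly}(n)$, Sparsify outputs at most $|\mathcal M|^2$ sets, each with all frequencies at most $D$. If $M\subseteq E$ has all frequencies at most 2, and every subset of $M$ of size at most $s$ belongs to $\mathcal M$, then some output contains $M$.*

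**Proof:** Only the last assertion needs an argument. We first find $F\in\mathcal M$ with $M\subseteq C(F)$. Start with $F=\emptyset$. While some $e\in M$ lies outside $C(F)$, add $e$ to $F$. Since $F\subseteq C(F)$, each step adds a new piece, and it divides $\nu(F)$ by more than $K$. If $s$ steps were made, then $F$ would still belong to $\mathcal M$, and we would have
$$1\le\nu(F)<|\mathcal M|/K^s\le1.$$
So the process stops earlier, at a set $F$ of the required kind.

Each member of $\mathcal M$ has at most $s$ pieces, so $\sum_{e\in E}\nu(F\cup\{e\})\le s\,\nu(F)$. Hence $|C(F)|\le Ks$, and there are at most $dKs/D\le s/2$ heavy points. Let $F'$ consist of the pieces of $M$ that touch a heavy point. Then $|F'|\le s$, so $F'\in\mathcal M$, and
$$M\subseteq C_0(F)\cup F'\subseteq C(F).$$
In the middle set, heavy points have frequency at most $2\le D$, and other points have frequency at most $D$. This set is therefore output. $\square$

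The constant $D$ may be enormous. What matters is that the number of outputs depends only on $|\mathcal M|$.

## 4. Finding an Optimal Ordering is as Hard as Set Cover

### 4.1 Choosing Many Sets with Few Vertices

Fix an integer $\ell$. A *chooser* is a set $Q$ of $2\ell$ vertices, together with a *label* $\lambda(T)$ for each $T\subseteq Q$ with $1\le|T|\le\ell$. An order of $Q$ *selects* the labels of its prefixes of sizes $1,\dots,\ell$. For example, if $\ell=2$, the order $c,a,d,b$ selects $\lambda(\{c\})$ and $\lambda(\{a,c\})$.

The number of labeled subsets is $B=\sum_{i=1}^{\ell}\binom{2\ell}{i}$, so $2^\ell\le B\le4^\ell$. A *labeling* is a bijection from these subsets to $\{1,\dots,B\}$. A chooser cannot select an arbitrary prescribed set of $\ell$ labels. The next lemma shows that, with one of a few labelings, it can select *some* $\ell$ labels from any prescribed set of positive density.

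**Lemma 2** *For every $\eta>0$ and all sufficiently large $\ell$, there is a list of $B$ labelings with the following property. For each $A\subseteq\{1,\dots,B\}$ with $|A|\ge\eta B$, some labeling in the list and some order of $Q$ select only labels in $A$.*

**Proof:** Fix $A$ and take a uniformly random labeling. We build prefixes $\emptyset=T_0\subset T_1\subset\dots\subset T_\ell$ greedily. At step $i$, expose the labels of $\ell$ sets of size $i$ that contain $T_{i-1}$, and let $T_i$ be one whose label is in $A$, if there is one.

None of these sets was exposed at an earlier step, and at most $\ell^2$ are exposed in all. Given the past, each exposed label is therefore in $A$ with probability at least $(\eta B-\ell^2)/B\ge\eta/2$. The construction fails with probability at most $\ell(1-\eta/2)^\ell$, which is at most $\frac14$ for large $\ell$.

Now take $B$ independent labelings. They all fail for a given $A$ with probability at most $4^{-B}$, and there are at most $2^B$ sets $A$. So some list works for all of them. $\square$

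For fixed $\eta$ and $\ell$, such a list can be found by exhaustive search in constant time.

### 4.2 Turning Choosers into a Graph

Now let the labels be subsets of $U$ of size at most $d$. An *occurrence* of a point $v$ is a pair $(Q,T)$, where $Q$ is a chooser and $T\subseteq Q$ has a label containing $v$. A *system* is a collection of vertex-disjoint choosers, distributed among $J$ *cells*, such that no point has two occurrences in one cell.

**Lemma 3** *Fix $\ell$, $d$ and $J$. Given a system of $p$ choosers over $n$ points and a set $Z\subseteq U$, one can construct in polynomial time an unweighted oriented bipartite graph $G$ and an integer $\kappa$ with the following properties. The graph has at most $n+2\ell p+O(\sqrt n)$ vertices. Moreover, $\mathrm{fas}(G)\le\kappa$ if and only if the choosers can be ordered so that the selected labels cover $Z$.*

**Proof:** Let $b=\lceil\sqrt n\rceil$. For each cell $j$, let $H_j$ be the union of its choosers, and create two sets $L_j$ and $R_j$ of $2\ell b$ new vertices each. Call
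$$L_1,H_1,R_1,\ L_2,H_2,R_2,\ \dots,\ L_J,H_J,R_J$$
the *blocks*, and call their vertices *active*. Between each two consecutive blocks put a *buffer* of $2b$ new vertices. Each buffer vertex receives an arc from every vertex of an earlier block, and sends an arc to every vertex of a later block.

The remaining vertices are the points of $Z$. For an occurrence $(Q,T)$ of $v\in Z$ in cell $j$, add

- an arc to $v$ from each vertex of $T$;
- an arc from $v$ to each vertex of $Q\setminus T$;
- arcs from $v$ to $|T|-1$ vertices of $L_j$;
- arcs to $v$ from $2\ell-|T|-1$ vertices of $R_j$.

To choose the vertices in $L_j$ and $R_j$, split each of these blocks into $b$ batches of size $2\ell$. Each point uses a single batch, and at most $b$ points use the same batch. A vertex of $H_j$ is adjacent to at most $Bd\le b$ points. Thus every active vertex is adjacent to at most $b$ points. The graph is oriented, every arc has exactly one active end, and the number of vertices is as claimed.

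Call an order *tidy* if the blocks and buffers appear one after another in their given sequence, with the points inserted anywhere. We claim that some optimal order is tidy.

Take any order. Call a pair of active vertices *inverted* if they lie in different blocks and appear in the wrong sequence. Choose a maximal family of disjoint inverted pairs, say $\mu$ of them. If $x,y$ is one of these pairs, with $x$ in the earlier block, then there are $2b$ paths $x\to z\to y$ through a buffer, and each has a backward arc. So at least $2b\mu$ arcs at buffer vertices are backward.

Remove the $2\mu$ chosen vertices and all buffer vertices. By maximality no inverted pair remains, so the removed vertices can be reinserted to give a tidy order. Now no arc at a buffer vertex is backward, and at most $2\mu b$ arcs at points have changed status. The number of backward arcs has not increased, which proves the claim.

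Consider next a tidy order and an occurrence $(Q,T)$ of $v$ in cell $j$. We count the backward arcs of this occurrence in three cases.

- If $v$ precedes all of $H_j$, the arcs from $T$ and from $R_j$ are backward. The count is at least $2\ell-1$, with equality if $v$ also precedes all of $L_j$.
- If $v$ follows all of $H_j$, the arcs to $Q\setminus T$ and to $L_j$ are backward. The count is at least $2\ell-1$, with equality if $v$ also follows all of $R_j$.
- Otherwise $v$ lies between two vertices of $H_j$. The count is $2\ell-2+|T\triangle P|$, where $P$ is the set of vertices of $Q$ that precede $v$.

The third case applies to at most one occurrence of $v$. If $v$ has $d_v$ occurrences, it is therefore incident to at least $(2\ell-1)d_v-1$ backward arcs. Equality requires an occurrence $(Q,T)$ in which $T$ is a prefix of the order of $Q$, which means that a selected label contains $v$. Conversely, given such an occurrence, we obtain equality by placing $v$ just after the last vertex of $T$. There are no arcs between points, so they can be placed independently. The lemma follows with
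$$\kappa=\sum_{v\in Z}\big((2\ell-1)d_v-1\big).\qquad\square$$

### 4.3 The Reduction

**Theorem 4** *For every $\Delta$ and $\varepsilon>0$, a deterministic algorithm running in time $O(2^{\varepsilon n})$ converts an input of $\Delta$-SET-COVER into a list of pairs $(G,\kappa)$. Each $G$ is an unweighted oriented bipartite graph with at most $(1+\varepsilon)n$ vertices. The answer to the input is yes if and only if $\mathrm{fas}(G)\le\kappa$ for some pair in the list.*

**Proof:** We may assume that every point lies in a member of $\mathcal S$ and that $k\le n$. Let $q$ be a large integer, depending only on $\varepsilon$. Add fewer than $q$ new points, each with its own singleton set, and increase $k$ by the same number, so that $k=qt$ for an integer $t$. We continue to write $n$ for the number of points. Then $t\le n/q$.

Let the pieces be the nonempty subsets of $U$ that can be covered by at most $q$ members of $\mathcal S$. They have size at most $d=q\Delta$. The answer is yes exactly when $U$ can be covered by at most $t$ pieces. Since nonempty subsets of pieces are pieces, this is the same as being partitioned into at most $t$ pieces.

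*Sparsifying.* Give the $i$-th piece the weight $1+2^{-i}$. Distinct families of pieces have distinct weights, so each $Y\subseteq U$ has a unique lightest partition $\mathrm{opt}(Y)$ into pieces. It is also a partition with the fewest pieces. Dynamic programming finds $\mathrm{opt}(Y)$ for all $Y$ with $|Y|\le n/q$ in time $2^{h(1/q)n}\mathrm{poly}(n)$.

Let $M=\mathrm{opt}(U)$. Every $F\subseteq M$ satisfies
$$F=\mathrm{opt}\Big(\bigcup F\Big),\tag{1}$$
since otherwise replacing $F$ would give a lighter partition of $U$.

Put $\theta=1/(2qd)$ and $s=\lceil\theta n\rceil$, so that $sd\le n/q$. Let $\mathcal M$ consist of the computed partitions that have at most $s$ pieces. By Eq. (1), Theorem 1 applies to $M$. It gives at most $2^{2h(1/q)n}$ families, each with all frequencies at most a constant $D$, and one of them contains $M$. Guess a family $C$ from this list. Note that $|C|\le Dn$.

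*Setting up the choosers.* Let $\eta=\theta/(2D)$. Fix $\ell$ so large that Lemma 2 applies and $B\ge qD$.

A piece of $C$ meets fewer than $dD$ others. We can therefore color $C$ greedily with $dD$ colors so that pieces of the same color are disjoint. Split each color class into *groups* of exactly $B$ pieces, leaving fewer than $B$ pieces of each color ungrouped. There are at most $Dn/B\le n/q$ groups. Number the pieces of each group from 1 to $B$.

A *plan* assigns to each group a sequence of at most $B$ labelings from the list of Lemma 2. The total length $p$ of these sequences is required to be at most $t/\ell$. Each entry of a sequence defines a new chooser, whose labels are the pieces of that group.

Put the $i$-th chooser of a group of color $a$ into the cell $(a,i)$. The choosers of one cell belong to different groups of the same color, so all their labels are disjoint. A plan thus defines a system with $J=dDB$ cells.

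The lengths of the sequences can be chosen in at most $2^{n/q+t/\ell}$ ways, and their entries in at most $B^{t/\ell}\le4^t$ ways. So there are at most $2^{4n/q}$ plans. Guess a plan and a set $Y$ of at most $n/q$ points. If
$$p\ell+|\mathrm{opt}(Y)|\le t,\tag{2}$$
output the pair $(G,\kappa)$ that Lemma 3 constructs for $Z=U\setminus Y$.

*Correctness.* Suppose that some output has $\mathrm{fas}(G)\le\kappa$. Then at most $p\ell$ selected pieces cover $U\setminus Y$. Together with $\mathrm{opt}(Y)$ they cover $U$, and by Eq. (2) the answer is yes.

Conversely, suppose that $|M|\le t$, and take a guess $C\supseteq M$. Treat each group in turn. As long as at least $\eta B$ of its pieces are in $M$ and have not been selected, Lemma 2 supplies a labeling and an order that select $\ell$ of these pieces. Append this labeling to the sequence of the group. No piece is selected twice, so we obtain a plan.

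The set $F$ of pieces of $M$ that were never selected has size at most
$$dDB+\eta B\cdot\frac{Dn}{B}=dDB+\frac{\theta n}{2}\le s.$$
Hence $Y=\bigcup F$ has at most $n/q$ points. By Eq. (1), $p\ell+|\mathrm{opt}(Y)|=|M|\le t$, so a pair is output for these guesses. The selected pieces cover $U\setminus Y$, and thus $\mathrm{fas}(G)\le\kappa$.

*Size and time.* Since $p\ell\le t$, each graph has at most $n+2n/q+O(\sqrt n)$ vertices. The running time is $2^{(3h(1/q)+4/q)n}\mathrm{poly}(n)$. Both are within the stated bounds when $q$ is large enough. $\square$

If the feedback arc set problem can be solved in time $O(2^{\alpha n})$, then all the graphs in the list can be handled in total time $O(2^{(\varepsilon+\alpha(1+\varepsilon))n})$. As $\varepsilon$ is arbitrary, we obtain our main conclusion.

**Corollary 5** *Suppose that $\mathrm{fas}$ can be computed in time $O(2^{\alpha n})$ on unweighted oriented bipartite graphs with $n$ vertices. Then $\Delta$-SET-COVER can be solved in time $O(2^{\beta n})$ for every $\Delta$ and every $\beta>\alpha$. In particular, the Set Cover Conjecture implies that $\alpha\ge1$.*

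The same implication holds for randomized algorithms, after their error probability has been reduced by repetition.

### 4.4 A Fixed Number of Experts

The translation in Sec. 2 uses one expert for each arc, and each expert abstains on almost every pair. One might hope that the problem is easier when there are only a few experts and each ranks all the items. With equal weights, this is Kemeny aggregation. The next theorem shows that any saving in the base must vanish as the number of experts grows.

**Theorem 6** *Assume the Set Cover Conjecture. For every $\alpha<1$ there is an $N$ such that the following problem cannot be solved in time $O(2^{\alpha n})$:*

> Input: *$N$ total orders $f_1,\dots,f_N$ of $n$ items.*
> Output: *An order that maximizes* AGREE *with* $\mathrm{PREF}=\frac1N\sum_iR_{f_i}$.

**Proof:** Call a set of arcs a *layer* if it has the form $\bigcup_{i=1}^m(A_i\times A_i')$, where the sets $A_1,A_1',\dots,A_m,A_m'$ are pairwise disjoint. Let $A_0$ contain the other vertices. Write each of these sets as a list, and denote reversal by a bar. The two orders
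$$A_1A_1'\cdots A_mA_m'A_0\qquad\text{and}\qquad\overline{A_0}\;\overline{A_m}\,\overline{A_m'}\cdots\overline{A_1}\,\overline{A_1'}$$
make every arc of the layer forward, and disagree on every other pair.

The arcs of the graph in Lemma 3 can be partitioned into a bounded number of layers. Each buffer contributes two. Each point has at most $4\ell J$ arcs. For each $i$, the $i$-th incoming arcs of the points form disjoint stars with active centers, and hence a layer. The same is true of the $i$-th outgoing arcs.

Allowing empty layers, we thus have exactly $r=6J+8\ell J$ layers. Take two orders for each, so that $N=2r$. Then $\mathrm{PREF}(u,v)$ equals $\frac12+\frac1N$ if $u\to v$ is an arc, $\frac12-\frac1N$ if $v\to u$ is an arc, and $\frac12$ otherwise. Maximizing AGREE is therefore the same as minimizing the number of backward arcs.

Given $\alpha<1$, choose $\varepsilon>0$ and $\beta$ with $\varepsilon+\alpha(1+\varepsilon)<\beta<1$. Let $\Delta$ be the value that the conjecture provides for $\beta$. In Theorem 4, the constants $\ell$ and $J$, and hence $N$, depend only on $\varepsilon$ and $\Delta$. An algorithm running in time $O(2^{\alpha n})$ for this $N$ would solve $\Delta$-SET-COVER in time $O(2^{\beta n})$. $\square$

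## 5. Finding an Optimal Ordering is as Hard as Finding an Optimal Tour

So far our evidence has rested on one conjecture. We now give a separate reason to expect that the base 2 is hard to improve when preferences have weights. There are two new difficulties. A small part of an optimal tour is not determined by the vertices it touches, so Eq. (1) needs a substitute. In addition, the ordering must enforce that the selected parts join up into a single tour.

### 5.1 Reducing the Degree

For the first difficulty we use the rank argument of Bodlaender, Cygan, Kratsch and Nederlof (2015), which we reproduce in the form we need.

**Lemma 7** *For every $\varepsilon>0$ there is a constant $D$ with the following property. Given an input of TSP, one can list subgraphs of maximum total degree at most $D$, in time $2^{\varepsilon n}$ times a polynomial in the input length. If the input has a tour, one of these subgraphs contains an optimal tour.*

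**Proof:** For this proof only, add $2^{-i}$ to the cost of the $i$-th arc. Distinct sets of arcs now have distinct costs, and the cheapest tour $M$ is optimal for the original costs.

A *matching of type $(S,T)$* is a set $F$ of arcs with distinct tails and distinct heads, where $S$ is the set of tails and $T$ is the set of heads. The sets $S$ and $T$ may overlap. We regard $F$ as a bijection from $S$ to $T$. Define a vector $\chi_F$ over $\mathrm{GF}(2)$, indexed by the pairs $S'\subseteq S$, $T'\subseteq T$, by
$$\chi_F(S',T')=1\iff F(S')=T'.$$
Call $F$ *basic* if $\chi_F$ is not in the span of the vectors of cheaper matchings of the same type. The vectors of the basic matchings of type $(S,T)$ are linearly independent, so there are at most $4^{|S|}$ such matchings. The empty matching is basic.

We claim that every nonempty $F\subseteq M$ is basic. Let $(S,T)$ be its type. Deleting $F$ cuts $M$ into paths, possibly of length zero. Let $g(y)\in S$ be the end of the path that starts at $y\in T$. For a matching $F'$ of the same type, $(M\setminus F)\cup F'$ is a tour exactly when the permutation $g\circ F'$ of $S$ has one cycle.

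Fix $x_0\in S$. If $g\circ F'$ has $m$ cycles, it has $2^{m-1}$ invariant sets containing $x_0$. Therefore
$$\sum_{x_0\in S'\subseteq S}\chi_{F'}\big(S',g^{-1}(S')\big)$$
equals 1 in $\mathrm{GF}(2)$ exactly when $(M\setminus F)\cup F'$ is a tour. This linear functional is 1 on $\chi_F$ and 0 on the vectors of all cheaper matchings of the same type. This proves the claim.

Next we list the basic matchings in order of size. Let $e=(x,y)$, and let $F'$ be a matching in which $x$ is not a tail and $y$ is not a head. Then $\chi_{F'\cup\{e\}}(S',T')$ equals $\chi_{F'}(S'\setminus\{x\},T'\setminus\{y\})$ if $x\in S'\Leftrightarrow y\in T'$, and equals 0 otherwise. So adding $e$ preserves linear dependencies, as well as comparisons of cost. It follows that deleting an arc from a basic matching leaves a basic matching.

To find the basic matchings of a given type, we may thus consider only one-arc extensions of smaller basic matchings. Scan these by increasing cost, and keep those whose vectors are independent of the vectors already kept. This test is correct because the cheaper basic matchings span the same space as all the cheaper matchings.

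Let $\mathcal M$ be the family of basic matchings of size at most $\lceil\theta n\rceil$. Its size is $2^{O(h(\theta)n)}$, with an absolute constant in the exponent. The time to compute it has the same bound, up to a polynomial factor. Take $\theta$ small, and apply Theorem 1 with arcs as pieces and $d=2$. $\square$

### 5.2 Laying Out a Tour with Intervals

For the second difficulty we use pairs of vertices as the ends of intervals. With weights, we can force any chosen pairs of intervals to be disjoint. Subtours are then excluded because a bipartite interval graph has no cycles.

We need one standard tool (Naor, Schulman, & Srinivasan, 1995). For $1\le t\le m$, one can construct in time $2^{O(t)}\mathrm{poly}(m)$ a *perfect hash family*. This is a list of maps from $\{1,\dots,m\}$ to $\{1,\dots,t\}$ such that every set of size $t$ is mapped injectively by at least one of them.

**Theorem 8** *For every $\varepsilon>0$, a deterministic algorithm converts an input of TSP into a list of pairs $(G,\kappa)$, in time $2^{\varepsilon n}$ times a polynomial in the input length. Each $G$ has at most $(1+\varepsilon)n$ vertices and positive integer weights of polynomial bit length. There is a tour of cost at most $k$ if and only if $\mathrm{fas}(G)\le\kappa$ for some pair in the list.*

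**Proof:** Let $W=1+\sum_ec(e)$. We may assume that $k<W$. Let $q$ be a large integer, depending only on $\varepsilon$. By replacing one vertex with a short directed path of cost zero, we may assume that $n=qt$ for an integer $t$.

Apply Lemma 7 with $\varepsilon/2$, and guess one of the resulting subgraphs. Split a fixed vertex into a *source*, which keeps its outgoing arcs, and a *sink*, which keeps its incoming arcs. Tours become Hamiltonian paths from source to sink, with $n$ arcs. We describe the remaining guesses together with their intended values for an optimal path.

*Stations and segments.* Guess $t+1$ vertices, called *stations*, including the source and the sink. Guess also a residue modulo 4 for each station. The intended stations $r_0,\dots,r_t$ are every $q$-th vertex of the path, and $r_i$ has residue $i$.

A *segment* is a simple directed path with $q$ arcs, from a station of some residue $i$ to a station of residue $i+1$, that visits no other station. We define $n+t$ *points*:

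- the $n-t$ vertices that are not stations;
- an *exit* for each station other than the sink;
- an *entry* for each station other than the source.

A segment *owns* $q+1$ points, namely its interior vertices, the exit of its first station, and the entry of its last.

*Selectors.* Call two segments *close* if some segment shares a vertex with both. Each vertex lies on at most $(q+1)D^q$ segments. We can therefore color the segments with a constant number of colors so that distinct close segments have different colors.

For each color $j$, guess the number $t_j$ of segments of that color on the path, where $\sum_jt_j=t$. Discard the segments of colors with $t_j=0$. For each other color create $t_j$ *selectors*, and guess a map from its segments to its selectors out of a perfect hash family. Write $a(\pi)$ for the selector of a segment $\pi$. For every guess,
$$\text{close segments with the same selector are equal.}\tag{3}$$
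For the intended guess, the $t$ segments of the path have distinct selectors.

*The graph.* The vertices of $G$ are the points, and two vertices $x^-,x^+$ for each station or selector $x$. There are $n+5t+2$ of them. The following pairs are said to *conflict*:

- two distinct selectors;
- two distinct stations whose residues have the same parity;
- a selector $a$ and a station $r$, unless $r$ is an end of a segment with selector $a$.

The *friends* of a point $v$ are the ends and the selectors of the segments that own $v$. For a friend $x$ let $\omega(v,x)=W$, with one exception. If $v$ is the exit owned by $\pi$, let $\omega(v,a(\pi))=W-c(\pi)$, where $c(\pi)$ is the cost of $\pi$. This is well defined by (3). The arcs are of three kinds:

1. for each point $v$ and friend $x$, the arcs $x^-\to v$ and $v\to x^+$, each of weight $\omega(v,x)$;
2. for each conflicting pair $x,y$, the arcs $x^+\to y^-$ and $y^+\to x^-$, each of weight $W_2$;
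3. for each station or selector $x$, the arc $x^-\to x^+$, of weight $W_3$.

Here $W_2$ is one more than the total weight of the first kind, and $W_3$ is one more than the total weight of the first two kinds.

When $x^-$ precedes $x^+$, let $I_x$ be the real interval between their positions. Call an order *legal* if $x^-$ precedes $x^+$ for every $x$, and conflicting intervals are disjoint. Legal orders exist, since all the intervals can be made disjoint.

By the choice of $W_3$, an optimal order has all arcs of the third kind forward. A conflicting pair then has one forward arc if its intervals are disjoint, and none otherwise. By the choice of $W_2$, every optimal order is legal. The forward weight of a legal order is a fixed number plus the *reward*
$$\sum_v\ \sum_{\substack{x\text{ a friend of }v\\ v\text{ lies in }I_x}}\omega(v,x).$$
We can thus choose $\kappa$ so that $\mathrm{fas}(G)\le\kappa$ exactly when some legal order has reward at least $3W(n+t)-k$.

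*From a tour to an order.* Suppose that an optimal path costs at most $k$. Take the intended guesses, and let $\pi_i$ be the segment of the path from $r_{i-1}$ to $r_i$. Begin the order with $r_0^-$. For $i=1,\dots,t$, append
$$r_i^-,\quad a(\pi_i)^-,\quad\text{the points owned by }\pi_i,\quad a(\pi_i)^+,\quad r_{i-1}^+.$$
Finish with $r_t^+$. This order is legal, and its reward is $3W(n+t)-\sum_ic(\pi_i)$, as required.

*From an order to a tour.* Now take any guesses and a legal order with reward at least $3W(n+t)-k$. A point lies in at most one selector interval, and in at most one station interval of each parity. Since $k<W$, every point $v$ must lie in the intervals of three of its friends. One of them is $a(\pi)$ for a segment $\pi$ that owns $v$.

We claim that the other two are the ends of $\pi$. Let $r$ be one of them. It is an end of a segment $\pi_1$ that owns $v$. Since $I_r$ meets $I_{a(\pi)}$, it is also an end of a segment $\pi_2$ with $a(\pi_2)=a(\pi)$. The segment $\pi_1$ shares a vertex with both $\pi$ and $\pi_2$. By (3), $\pi_2=\pi$, as claimed.

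Let $\Pi$ be the set of segments obtained in this way from all the points. Let $\Gamma$ be the intersection graph of the station intervals. It is an interval graph, hence chordal, and it is bipartite by parity. So it is a forest, and it has at most $t$ edges.

Each member of $\Pi$ gives an edge of $\Gamma$, which we direct from its first station to its last. The residues ensure that no edge receives both directions. All entries and exits are owned by members of $\Pi$. So each of the $t$ stations other than the source has an incoming edge, and each of the $t$ stations other than the sink has an outgoing edge. It follows that $\Gamma$ is a directed path through all the stations, from source to sink, and that each of its edges comes from $\Pi$.

We next show that distinct members of $\Pi$ have distinct selectors. Let $\pi\in\Pi$. Since $\Gamma$ is connected, the union of the station intervals is an interval. The stations whose intervals meet $I_{a(\pi)}$ therefore induce a connected subgraph of $\Gamma$, which includes the two ends of $\pi$.

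Suppose that this subgraph includes another station. Then it includes a station $r$ that is not an end of $\pi$ but is joined to an end of $\pi$ by a segment of $\Pi$. By legality, $r$ is an end of a segment with selector $a(\pi)$. That segment is close to $\pi$, so by (3) it equals $\pi$, a contradiction. Hence any member of $\Pi$ with selector $a(\pi)$ has the same ends as $\pi$, and by (3) it is $\pi$.

There are $t$ selectors, so $|\Pi|\le t$. The members of $\Pi$ own all $n+t=t(q+1)$ points, so they own each point exactly once. They therefore concatenate to a Hamiltonian path. The reward equals $3W(n+t)$ minus the cost of this path, so the cost is at most $k$.

*Size and time.* After the choice of a subgraph, there are $2^{O(h(1/q)n)}\mathrm{poly}(n)$ guesses, with an absolute constant in the exponent. Each graph has $n+5n/q+2$ vertices. The stated bounds hold when $q$ is large enough. $\square$

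**Corollary 9** *Suppose that an optimal ordering of $n$ items, for a rational convex combination of experts with scores in $\{0,1,\perp\}$, can be found in time $2^{\alpha n}$ times a polynomial in the input length. Then for every $\beta>\alpha$, TSP can be solved in time $2^{\beta n}$ times a polynomial in the input length.*

**Proof:** Translate each graph of Theorem 8 into experts as in Sec. 2, and take $\varepsilon$ with $\varepsilon+\alpha(1+\varepsilon)<\beta$. $\square$

## 6. Related Work

Dynamic programming over subsets was introduced for sequencing problems by Bellman (1962) and by Held and Karp (1962), and was applied to feedback arc sets by Lawler (1964). Bodlaender, Fomin, Koster, Kratsch and Thilikos (2012) treat the family of vertex ordering problems that it solves. Some related problems are known to have a smaller base. For instance, Razgon (2007) obtained $O(1.9977^n)$ for directed feedback *vertex* set.

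The closest work on the arc problem that we know is that of Bentert, Fomin, Inamdar and Saurabh (2025). They show that a $(1+\varepsilon)$-approximation can be found with a base below 2 that depends on $\varepsilon$. Corollary 5 indicates that this cannot be extended to exact solutions. On the side of lower bounds, the Exponential Time Hypothesis excludes time $2^{o(n)}$ through standard reductions (Impagliazzo, Paturi, & Zane, 2001). Those reductions increase the size by a constant factor, and so do not determine the base.

Kemeny aggregation was proved NP-hard by Bartholdi, Tovey and Trick (1989). Hardness for four rankings is due to Dwork, Kumar, Naor and Sivakumar (2001), and for three to Peters (2026) and Madarasi (2026). Representing arcs by pairs of nearly opposite rankings, as in Theorem 6, goes back to McGarvey (1953). Bachmeier et al. (2019) developed this technique for a constant number of voters.

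The Set Cover Conjecture is not universally believed. Björklund and Kaski (2024) and Pratt (2024) showed that it is incompatible with Strassen's asymptotic rank conjecture. This is one reason for including Theorem 8. For the traveling salesman problem, smaller bases are known on undirected graphs of bounded degree, with the saving tending to zero as the degree grows (Björklund, Husfeldt, Kaski, & Koivisto, 2012). We know of no smaller base for the general problem. Krauthgamer and Trabelsi (2019) reduced directed Hamiltonicity to set cover with sets of logarithmic size, by cutting a tour at guessed vertices and guessing their order. Our stations follow their idea, but here the order of the stations is left to the ordering algorithm.

Theorem 1 plays the role that the sparsification lemma of Impagliazzo et al. (2001) plays for satisfiability. Its proof combines the halving argument of on-line learning (Littlestone, 1988) with the idea that a small part of a solution determines a container for all of it (Kleitman & Winston, 1982). Zamir (2023) has used containers in exponential-time algorithms. The chooser is related to the write-once memories of Rivest and Shamir (1982), in which a growing set of bits records a long sequence of messages.

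## 7. Conclusions

We have studied the time needed to turn pairwise preferences into a ranking that agrees with them as well as possible. We gave two reductions that preserve the base of the exponential. The first shows that the unweighted problem is at least as hard as set cover with sets of any bounded size. Under the Set Cover Conjecture, the best base is therefore exactly 2, and a fixed number of complete rankings can already force a base arbitrarily close to 2. The second shows that the weighted problem is at least as hard as the asymmetric traveling salesman problem. The reductions themselves are unconditional, while the lower bounds depend on the hardness of these two problems.

Our graphs leave most pairs of items tied, and the proofs rely on this. They do not settle the case of unweighted tournaments, in which every pair carries a strict preference of the same strength. We also do not know whether every fixed number of experts admits some base below 2.

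## References

Bachmeier, G., Brandt, F., Geist, C., Harrenstein, P., Kardel, K., Peters, D., & Seedig, H. G. (2019). $k$-majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences, 105*.

Bartholdi, J., Tovey, C., & Trick, M. (1989). Voting schemes for which it can be difficult to tell who won the election. *Social Choice and Welfare, 6*.

Bellman, R. (1962). Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM, 9*(1).

Bentert, M., Fomin, F. V., Inamdar, T., & Saurabh, S. (2025). Exponential-time approximation (schemes) for vertex-ordering problems. In *Innovations in Theoretical Computer Science*.

Björklund, A., Husfeldt, T., Kaski, P., & Koivisto, M. (2012). The traveling salesman problem in bounded degree graphs. *ACM Transactions on Algorithms, 8*(2).

Björklund, A., & Kaski, P. (2024). The asymptotic rank conjecture and the set cover conjecture are not both true. In *ACM Symposium on Theory of Computing*.

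Bodlaender, H. L., Cygan, M., Kratsch, S., & Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation, 243*.

Bodlaender, H. L., Fomin, F. V., Koster, A. M. C. A., Kratsch, D., & Thilikos, D. M. (2012). A note on exact algorithms for vertex ordering problems on graphs. *Theory of Computing Systems, 50*(3).

Cohen, W. W., Schapire, R. E., & Singer, Y. (1999). Learning to order things. *Journal of Artificial Intelligence Research, 10*.

Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., & Wahlström, M. (2016). On problems as hard as CNF-SAT. *ACM Transactions on Algorithms, 12*(3).

Dwork, C., Kumar, R., Naor, M., & Sivakumar, D. (2001). Rank aggregation methods for the web. In *International World Wide Web Conference*.

Held, M., & Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics, 10*(1).

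Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences, 63*(4).

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics, 41*(2).

Krauthgamer, R., & Trabelsi, O. (2019). The set cover conjecture and subgraph isomorphism with a tree pattern. In *Symposium on Theoretical Aspects of Computer Science*.

Lawler, E. L. (1964). A comment on minimum feedback arc sets. *IEEE Transactions on Circuit Theory, 11*(2).

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning, 2*(4).

Madarasi, P. (2026). The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. *Econometrica, 21*(4).

Naor, M., Schulman, L. J., & Srinivasan, A. (1995). Splitters and near-optimal derandomization. In *IEEE Symposium on Foundations of Computer Science*.

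Peters, D. (2026). Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Pratt, K. (2024). A stronger connection between the asymptotic rank conjecture and the set cover conjecture. In *ACM Symposium on Theory of Computing*.

Razgon, I. (2007). Computing minimum directed feedback vertex set in $O^*(1.9977^n)$. In *Italian Conference on Theoretical Computer Science*.

Rivest, R. L., & Shamir, A. (1982). How to reuse a "write-once" memory. *Information and Control, 55*.

Zamir, O. (2023). Algorithmic applications of hypergraph and partition containers. In *ACM Symposium on Theory of Computing*.
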